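# Sharp Variational Gaps for Particle Smoothing Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Moretti, Wang, Wu, Drori and Pe'er introduced Particle Smoothing Variational Objectives (SVO) and proved that the underlying likelihood estimate is unbiased. We determine how tight the resulting bound is. We prove that the variational gap of SVO lies between the gaps of two log-normal importance samplers whose log-variances share an explicit leading term. The comparison is non-asymptotic and holds for every sequence length $T$ and all particle numbers. It covers Gaussian transitions with bounded nonlinear means on an unbounded state space. When all particle numbers equal $K$, the gap is of order $T/K^2$ on short sequences, with an exact constant. It has a cutoff, with an explicit profile, at a value of $K$ of order $T/\log T$. As a second contribution, we show that resampling the backward trajectories gives an unbiased estimate of the same cost whose gap is $O(T/K^2)$ for every $T$.

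## 1 Introduction

Latent dynamical systems are often fitted by maximizing the expected logarithm of an unbiased likelihood estimate. Filtering objectives take this estimate from Sequential Monte Carlo (SMC) (Maddison et al. 2017; Le et al. 2018; Naesseth et al. 2018). SVO (Moretti et al. 2019; 2020) adds a backward pass, in which each state of each trajectory is selected from several subparticles. Theorem 1 of Moretti et al. (2019) shows that the SVO estimate is unbiased, so the objective is a lower bound on the log-likelihood. It gives no information about the distance between the two. This paper makes three contributions.

- **A sharp formula for the gap.** We bound the gap and the variance of SVO from both sides, uniformly in the sequence length and the particle numbers. Both are governed by one explicit parameter, which separates the error of the backward proposal from that of the forward filter.

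- **A cutoff at $T/\log T$ particles.** We locate the number of particles at which SVO becomes tight, including its constant and the transition window. It is sublinear in $T$, whereas filtering objectives generally need $K\gg T$. Tightness sets in while the relative variance still diverges.

- **A tighter objective at the same cost.** Resampling across backward trajectories reduces the requirement to $K\gg\sqrt T$. On long sequences it reduces the gap of SVO by a factor of order at least $K$.

## 2 Preliminaries

**State Space Models.** Fix observations $x_{1:T}$ and write $g_t(z)=g(x_t|z)$. The joint density is
$$p(z_{1:T},x_{1:T})=\prod_{t=1}^T f(z_t|z_{t-1})g_t(z_t),$$
where $z_0$ is a dummy state and $f(\cdot|z_0)$ is the initial density. All model and proposal densities are strictly positive. We identify densities with measures and write $\alpha(h)=\int h\,d\alpha$.

Let $p_t$, $\phi_t$ and $\pi_t$ be the laws of $z_t$ given $x_{1:t-1}$, $x_{1:t}$ and $x_{1:T}$. With $c_t=p_t(g_t)$, the likelihood is $Z=\prod_t c_t$. The backward kernel is
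$$B_t(z|y)=\phi_t(z)k_{t,y}(z),\qquad k_{t,y}(z)=\frac{f(y|z)}{p_{t+1}(y)}.$$
We add a dummy final state $z_{T+1}=\partial$, with $f(\partial|z)=p_{T+1}(\partial)=1$ and $\pi_{T+1}=\delta_\partial$. Then $\pi_t=\pi_{t+1}B_t$ and
$$p(z_{1:T},x_{1:T})=Z\prod_{t=1}^T B_t(z_t|z_{t+1}).\tag{1}$$

**Filtering SMC.** The forward pass uses $N$ particles and starts from $\hat\phi_0=\phi_0=\delta_{z_0}$. At time $t$ it draws $N$ independent pairs $(z,z')$, with $z\sim\hat\phi_{t-1}$ and $z'\sim\vec q_t(\cdot|z)$. Each pair receives the weight
$$w_t(z,z')=f(z'|z)g_t(z')/\vec q_t(z'|z).$$
The normalized weighted empirical measure of the points $z'$ is $\hat\phi_t$. We set
$$\hat p_t=\int f(\cdot|z)\,\hat\phi_{t-1}(dz),\qquad r_t=\hat p_t/p_t,$$
with $\hat p_{T+1}(\partial)=1$. Thus $r_1=r_{T+1}=1$. Let $\mathcal F_t$ be the history of the forward pass up to time $t$, and let $\mathcal F=\mathcal F_T$.

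**Backward Simulation with Subparticles.** A *backward step* at time $t$ starts from a state $y$. It draws $M$ independent subparticles $z^m\sim q_t(\cdot|y)$ and computes
$$\omega^m=\frac{\hat p_t(z^m)g_t(z^m)f(y|z^m)}{q_t(z^m|y)}.$$
It selects an index $b$ with probability proportional to $\omega^b$, and returns
$$\tilde z_t=z^b,\qquad \Omega_t=M\frac{\omega^b}{\sum_m\omega^m}\,q_t(z^b|y).$$
Given $\mathcal F$, SVO builds $K$ independent trajectories by applying this step with $y=\tilde z_{t+1}$ for $t=T,\dots,1$. Its estimate and its variational gap are
$$\hat Z=\frac1K\sum_{k=1}^K\frac{p(\tilde z^k_{1:T},x_{1:T})}{\prod_t\Omega_t^k},\qquad \Delta=\log Z-\mathbb E\log\hat Z.$$
The algorithm of Moretti et al. (2019) is the case $N=K$.

**Log-Normal Importance Weights.** Let $L_s=\exp(\sqrt s\,\xi-s/2)$ with $\xi$ standard normal. For independent copies $L_s^k$, define
$$G_K(s)=-\mathbb E\log\frac1K\sum_{k=1}^K L_s^k.$$
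This is an increasing function of $s$. Up to sign and centering, it is the free energy of the random energy model (Derrida 1981).

## 3 Sharp Variational Gaps for SVO

**Overview.** We first write the weight of one trajectory as a martingale and compute the conditional variance of its increments. We then identify the total of these variances. Finally, we replace the increments one at a time by log-normal ones.

**The Weight of a Trajectory.** Put $X_t=B_t(\tilde z_t|\tilde z_{t+1})/\Omega_t$. By (1), $\hat Z/Z$ is the average of $K$ conditionally independent copies of $W=\prod_tX_t$. Define
$$u_{t,y}(z)=\frac{B_t(z|y)}{q_t(z|y)},\qquad a_t(y)=\int (u_{t,y}-1)^2\,dq_t(\cdot|y).$$

**Theorem 1.** *Condition on $\mathcal F$ and on the preceding backward steps, with $\tilde z_{t+1}=y$. Then $\mathbb E[X_th(\tilde z_t)]=B_th(y)$ for every $h\ge0$. The variance of $X_t$ is*
$$v_t(y)=\frac{a_t(y)}M+\Big(1-\frac1M\Big)\Big[B_tr_t(y)\,B_t(1/r_t)(y)-1\Big]\in[0,\infty].\tag{2}$$
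*In particular $\mathbb E[\hat Z|\mathcal F]=Z$.*

*Proof.* Write $u=u_{t,y}$ and $r=r_t$, and let a bar denote an average over subparticles. Since $\omega^m=c_tp_{t+1}(y)u(z^m)r(z^m)$, we have
$$X_t=\overline{ur}\,/\,r(z^b).\tag{3}$$
Given the subparticles, the means of $X_th(z^b)$ and $X_t^2$ are therefore $\overline{uh}$ and $\overline{ur}\cdot\overline{u/r}$. Take expectations, separating the diagonal and off-diagonal terms of the product. The choice $h=1$ gives $\mathbb E[W|\mathcal F]=1$. ∎

**Assumptions.** We assume that there are a constant $C_0\ge1$, a number $\epsilon\in[0,1]$, a probability density $\mu$ and a function $\kappa\ge1$ with the following properties, for all times and states. We set $\kappa(\partial)=1$.

- **(A1)** $f(z'|z)\le\kappa(z')f(z'|\tilde z)$ and $f(z'|z)\le C_0\mu(z')$. Moreover $\mu(\kappa^p)<\infty$ for every $p$.
- **(A2)** $g_t\le C_0$, $\int f(z'|z)g_t(z')dz'\ge1/C_0$, and $\int w_t(z,z')^{32}\vec q_t(z'|z)dz'\le C_0$.
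- **(A3)** $q_t(z|y)\le C_0\kappa(y)\mu(z)$. Under $q_t(\cdot|y)$ we have $\|u_{t,y}-1\|_{32}\le C_0\epsilon\kappa(y)$ and $\|\log u_{t,y}\|_2\le C_0\kappa(y)$.

The usual strong mixing condition corresponds to bounded $\kappa$, which we do not require. The number $\epsilon$ measures the error of the backward proposal and need not be small. The exponent 32 has not been optimized.

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $C_0$ and the moments of $\kappa$, and never on $T,K,M,N$ or $\epsilon$.

**The Gap.** Define
$$J_t(z')=\operatorname{Var}_{y\sim\pi_{t+1}}[k_{t,y}(z')],\qquad b_t(z)=c_t^{-2}\int w_t(z,z')^2J_t(z')\,\vec q_t(z'|z)\,dz'.$$
The total errors of the backward proposal and of the forward filter are
$$A_T=\sum_{t=1}^T\pi_{t+1}(a_t),\qquad F_T=\sum_{t=1}^{T-1}\phi_{t-1}(b_t).$$
They do not depend on the particle numbers. Lemma 2 below gives $A_T\le C\epsilon^2T$ and $F_T\le CT$.

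**Theorem 2.** *Assume (A1)–(A3), and put*
$$\sigma^2=\frac{A_T}M+\Big(1-\frac1M\Big)\frac{F_T}N,\qquad \eta=\frac{\epsilon}{\sqrt M}+\frac1{\sqrt N}.$$
*There is a constant $C$ such that, for all $T,K,M,N\ge1$ and with $s_\pm=(\sigma^2\pm CT\eta^3)_+$,*
$$G_K(s_-)\le\Delta\le G_K(s_+),\qquad \frac{e^{s_-}-1}K\le\operatorname{Var}\frac{\hat Z}Z\le\frac{e^{s_+}-1}K.$$

*Proof outline.* The full proof is in Appendices A–D. Multiplying one trajectory weight by a mean-one variable $X$ raises the gap by about $\theta^2\operatorname{Var}(X)/2$, where $\theta$ is that trajectory's share of the total weight. The error in this approximation also carries the factor $\theta^2$. It can therefore be absorbed into the variance of a log-normal replacement, whatever the value of $K$. The variances (2) sum to $\sigma^2+O(T\eta^3)$ in the sense of exponential moments, because the errors of the forward filter telescope along the backward chain.

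The error appears inside the argument of $G_K$. This keeps the theorem sharp both when the gap is very small and when it diverges. Let $\Phi$ be the standard normal distribution function.

**Corollary 1.** *Let $N=M=K\to\infty$, and let $T$ depend arbitrarily on $K$. Assume (A1)–(A3) with fixed $C_0,\mu,\kappa$. Suppose $V_T:=A_T+F_T\ge c_0T$ for a fixed $c_0>0$.*

*(a) If $T=O(K)$, then $\Delta\sim(e^{V_T/K}-1)/(2K)$. In particular, $\Delta\sim V_T/(2K^2)$ if $T=o(K)$.*

*(b) If $(2\log K-V_T/K)/\sqrt{8\log K}\to x\in[-\infty,\infty]$, then $\Delta\to-\log\Phi(x)$.*

*(c) If $T/(K\log K)\to\infty$, then $\Delta\sim V_T/(2K)$.*

*Proof.* See Appendix D. ∎

For example, let $T\to\infty$ and $K\sim\alpha V_T/(2\log T)$. The gap diverges if $\alpha<1$ and vanishes if $\alpha>1$. The relative variance is $K^{2/\alpha-1+o(1)}$. For $1<\alpha<2$, SVO is therefore asymptotically tight although its relative variance diverges.

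**Gaussian Parameterizations.** The assumptions cover Gaussian models whose transition and proposal networks have bounded outputs. Some restriction on the transition is necessary.

**Proposition 1.** *(a) Let $f(\cdot|z)=\mathcal N(\psi(z),\Sigma)$ and $g(\cdot|z)=\mathcal N(\mathbf Hz+\upsilon(z),\Gamma)$. Suppose that $\psi$, $\upsilon$ and the observations are bounded. Let the proposals be Gaussian with uniformly bounded means, and with covariances in a fixed finite set of matrices*
$$\Sigma'\succ\tfrac{31}{32}\Sigma_*,\qquad \Sigma_*=(\Sigma^{-1}+\mathbf H^\top\Gamma^{-1}\mathbf H)^{-1}.$$
*Then (A1)–(A3) hold with $\epsilon=1$, uniformly in $T$. If $\psi$ is continuous and nonconstant, then $F_T\ge c_0(T-1)$ for some $c_0>0$.*

*(b) There is a linear Gaussian model with $T=2$ in which $\operatorname{Var}\hat Z=\infty$ for all $K,N\ge1$, all $M\ge2$ and all proposals.*

*Proof.* See Appendix F. ∎

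## 4 Resampling the Backward Trajectories

Corollary 1(c) shows that SVO loses a factor $K$ on long sequences. The loss occurs because the trajectories never interact, so a few of them come to carry most of the weight. Resampling removes it.

> **Algorithm 1: Resampled SVO**
>
> 1. Run the forward filter, and set $\lambda_{T+1}=\delta_\partial$.
> 2. For $t=T,\dots,1$:
>    - Draw $y^1,\dots,y^K$ independently from $\lambda_{t+1}$.
>    - Apply an independent backward step to each $y^k$, obtaining subweights $\omega^{k,1:M}$ and a state $\tilde z_t^k$.
>    - Set $\gamma_t^k=\dfrac{\sum_m\omega^{k,m}}{M\,\hat p_{t+1}(y^k)}$ and $\lambda_t=\dfrac{\sum_k\gamma_t^k\,\delta_{\tilde z_t^k}}{\sum_k\gamma_t^k}$.
> 3. Return $\hat Z_{\rm R}=\prod_t\big(\frac1K\sum_k\gamma_t^k\big)$.

**Theorem 3.** *The estimate $\hat Z_{\rm R}$ is unbiased. Under (A1)–(A3), for all $T,K,M,N\ge1$,*
$$0\le\log Z-\mathbb E\log\hat Z_{\rm R}\le\frac{CT}K\Big(\frac{\epsilon^2}M+\frac1N\Big).$$

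*Proof.* See Appendix E. ∎

**Cost.** The value $\hat p_{t+1}(y^k)$ is available from the preceding step, so Algorithm 1 has the same order of cost as SVO. In the Gaussian model, a direct implementation of either uses $O(T(N+KM))$ network evaluations and $O(TKMN)$ Gaussian density evaluations. The rate $T/K^2$ at $N=M=K$ is thus a rate in the number of particles, and does not by itself imply a shorter running time than filtering.

With $M=1$ and $N=K$, Algorithm 1 uses the same order of network evaluations as a $K$-particle filter. Its gap is then at most $C(\epsilon^2+1/K)\,T/K$. An accurate backward proposal therefore improves on the filtering order $T/K$ at equal network cost.

## 5 Related Work

Unbiasedness of SVO is due to Moretti et al. (2019). The first identity in Theorem 1 is a proper weighting property, as in nested SMC (Naesseth, Lindsten and Schön 2015). Maddison et al. (2017) and Domke and Sheldon (2018) relate the gap to half the relative variance when the model is fixed and the sample size grows. That relation fails near the cutoff in Corollary 1. I know of no earlier quantitative bound on the gap of SVO.

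For stable particle filters, Cérou, Del Moral and Guyader (2011) bound the relative variance by $O(T/K)$ when $K\gtrsim T$. Bérard, Del Moral and Doucet (2014) prove a nondegenerate log-normal limit when $K$ is proportional to $T$, so the filtering gap does not vanish in that regime. Appendix A uses the same local error decomposition, which goes back to work presented in Del Moral (2004).

Daudel et al. (2023) analyze importance weighted bounds with exactly or approximately log-normal weights. They treat sample sizes too small to prevent weight collapse, which corresponds to Corollary 1(c). Chatterjee and Diaconis (2018) show that importance sampling has a cutoff when the log-weight concentrates. The critical behavior of $G_K$ comes from the theory of the random energy model (Bovier, Kurkova and Löwe 2002; Ben Arous, Bogachev and Molchanov 2005), and is reproved here only for completeness. The new ingredient is a comparison with $G_K$ that is uniform in $K$ and allows dependent increments. It adapts Lindeberg's replacement method (see Chatterjee 2006).

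Algorithm 1 combines nested SMC with a backward filter of the kind used in two-filter smoothing (Briers, Doucet and Maskell 2010; Persing and Jasra 2013). Its unbiasedness is a standard property of SMC, and the contribution of Theorem 3 is the product rate. Among later smoothing objectives, SIXO (Lawson et al. 2022) is proved tight at optimal proposals and twists. PVMC (Brady, Nüsken and Li 2026) is proved unbiased, monotone in the sample size, and consistent at the Monte Carlo rate for fixed $T$.

**Conclusion.** The gap of SVO is that of a log-normal importance sampler with log-variance $\sigma^2+O(T\eta^3)$. This yields exact rates on short and long sequences and a cutoff at $K\sim V_T/(2\log T)$. Backward resampling retains the short-sequence rate at every length. These results concern the values of the objectives and do not address their gradient estimators.

# Supplementary Material

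We write $|h|_p$ for the $L^p(\mu)$ norm of a function and $\|Y\|_p$ for the $L^p$ norm of a random variable. A bar denotes a sample average, and $\log^-x=\max(-\log x,0)$. We use the Marcinkiewicz–Zygmund (MZ) inequality: for $p\ge2$, an average of $n$ centered i.i.d. variables satisfies $\|\bar Y\|_p\le C_pn^{-1/2}\|Y_1\|_p$.

Let $\hat c_t=\hat p_t(g_t)=c_t\phi_t(r_t)$. Assumptions (A1) and (A2) give
$$\kappa^{-1}\le r_t\le\kappa,\qquad \kappa(y)^{-1}\le k_{t,y}\le\kappa(y),\qquad C^{-1}\le c_t,\hat c_t\le C,\qquad \phi_t\le C\mu.\tag{4}$$

## Appendix A. The Forward Filter

**Lemma 1.** *Let $(\gamma_i,h_i)$, $i\le n$, be i.i.d. with $\gamma_i>0$ and $\mathbb E\gamma_i=1$. Put $I^0=\overline{\gamma h}$ and $I=I^0/\bar\gamma$.*

*(a) If $h_1\ge0$, then $\mathbb EI\le C\|\gamma_1\|_4^2\|h_1\|_2$.*

*(b) If $|h_1|\le1$, $\mathbb E\gamma_1h_1=0$ and $\|\gamma_1\|_{32}\le C$, then $\|I\|_{32}+\|I^0\|_{32}\le Cn^{-1/2}$ and $\|I-I^0\|_2\le C/n$.*

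*Proof.* For (a), we have $I\le2I^0+\mathbf 1\{\bar\gamma<1/2\}\sum_ih_i$. By MZ, $\mathbb P(\bar\gamma<1/2)\le C\|\gamma_1\|_4^4/n^2$. Apply Cauchy–Schwarz to both terms.

For (b), use $I-I^0=I(1-\bar\gamma)$. Since $|I|\le1$, MZ gives the first bound. Cauchy–Schwarz then gives the second. ∎

For $1\le s\le t\le T$, let $\beta_{s,t}(z)=p(x_{s+1:t}|z_s=z)$ and $P_{s,t}h(z)=\mathbb E[h(z_t)|z_s=z,x_{s+1:t}]$. Write $\operatorname{osc}h=\sup h-\inf h$.

**Lemma 2.** *There is a constant $\rho\in(0,1)$ such that $\sup\beta_{s,t}\le C\inf\beta_{s,t}$ and $\operatorname{osc}P_{s,t}h\le\rho^{t-s}\operatorname{osc}h$. In particular, $C^{-1}\phi_t\le\pi_t\le C\phi_t$, and $J_t,b_t\le C$.*

*Proof.* Fix $t$, and put $O_s=\sup\beta_{s,t}/\inf\beta_{s,t}$. Given the observations up to time $t$, the transition from time $s$ is
$$P(z'|z)=\frac{f(z'|z)g_{s+1}(z')\beta_{s+1,t}(z')}{\beta_{s,t}(z)}\le CO_{s+1}\,\mu(z').$$
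By (A1),
$$\beta_{s,t}(\tilde z)/\beta_{s,t}(z)\le P\kappa(z)\le(P\kappa^2(z))^{1/2}\le(CO_{s+1})^{1/2}.$$
Since $O_t=1$, induction gives $O_s\le C$ and $P\kappa\le C$.

It follows that $P(z'|\tilde z)\ge P(z'|z)/(C\kappa(z'))$. By Jensen's inequality, $P(\cdot|z)$ and $P(\cdot|\tilde z)$ have a common part of mass at least $1/C$. Thus each transition contracts oscillations by a fixed factor. The last claims follow from $\pi_t\propto\phi_t\beta_{t,T}$, (4) and (A2). ∎

Define the $\mathcal F_{t-1}$-measurable error
$$\eta_t=\eta+|r_t-1|_{32}+|(\hat\phi_{t-1}-\phi_{t-1})(b_t)|,$$
and put $R=\sum_{t=1}^T\eta_t^3$. By (4), $\eta\le\eta_t\le C$.

**Lemma 3.** *We have $\mathbb E\eta_t^2\le C\eta^2$. For each $\lambda>0$, $\mathbb Ee^{\lambda R}\le\exp(C_\lambda T\eta^3)$.*

*Proof.* Let $\tilde\phi_s=\hat p_sg_s/\hat c_s$ be the exact update of $\hat\phi_{s-1}$. Let $\Psi_{s,t}(\alpha)h=\alpha(\beta_{s,t}P_{s,t}h)/\alpha(\beta_{s,t})$ be the exact filter started from $\alpha$ at time $s$. Telescoping gives $(\hat\phi_t-\phi_t)(h)=\sum_{s=1}^tE_{s,t}(h)$, where
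$$E_{s,t}(h)=\Psi_{s,t}(\hat\phi_s)h-\Psi_{s,t}(\tilde\phi_s)h=\frac{(\hat\phi_s-\tilde\phi_s)\big(\beta_{s,t}[P_{s,t}h-\Psi_{s,t}(\tilde\phi_s)h]\big)}{\hat\phi_s(\beta_{s,t})}.$$
Lemma 2 gives $|E_{s,t}(h)|\le\rho^{t-s}\operatorname{osc}h$. Lemma 1(b), applied given $\mathcal F_{s-1}$ with weights $w_s/\hat c_s$, bounds its conditional $L^{32}$ norm by $C\rho^{t-s}N^{-1/2}\operatorname{osc}h$.

Apply these bounds at time $t-1$ to $b_t$ and to $k_{t-1,y}$, noting that $r_t(y)-1=(\hat\phi_{t-1}-\phi_{t-1})(k_{t-1,y})$ for $t\ge2$. Minkowski's inequality and Fubini's theorem give
$$\eta_t\le\eta+\sum_{s<t}\rho^{t-1-s}\chi_{s,t}.$$
Here $\chi_{s,t}\in[0,C]$ is $\mathcal F_s$-measurable and $\mathbb E[\chi_{s,t}^{32}|\mathcal F_{s-1}]\le CN^{-16}$. The first claim follows.

By Jensen's inequality, $R\le CT\eta^3+C\sum_s\zeta_s$, where $\zeta_s=\sum_{t>s}\rho^{t-1-s}\chi_{s,t}^3$. The variables $\zeta_s$ are adapted and bounded, with conditional means at most $C\eta^3$. Hence $\mathbb E[e^{\lambda\zeta_s}|\mathcal F_{s-1}]\le1+C_\lambda\eta^3$ for every $\lambda>0$. Iterating over $s$ proves the second claim. ∎

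Put $\bar v_t=\pi_{t+1}(v_t)$ and $S=\sum_t\bar v_t$.

**Lemma 4.** *For all real $\lambda,\lambda'$,*
$$\mathbb E\exp\{\lambda(S-\sigma^2)+\lambda'R\}\le\exp(C_{\lambda,\lambda'}T\eta^3).$$

*Proof.* Write $e=r_t-1$, so that $1/r_t=1-e+e^2-e^3/r_t$. Then
$$B_tr_t\,B_t(1/r_t)-1=B_t(e^2)-(B_te)^2+B_te\,B_t(e^2)-B_tr_t\,B_t(e^3/r_t).$$
By (4) and Hölder's inequality, the last two terms at $y$ are $O(\kappa(y)^2\eta_t^3)$. Since $\pi_{t+1}B_t=\pi_t$, the first two terms have $\pi_{t+1}$-mean
$$\operatorname{Var}_{\pi_t}(r_t)-\operatorname{Var}_{\pi_{t+1}}(B_tr_t).$$

Let $\tilde r_{t+1}(y)=\tilde\phi_t(k_{t,y})=B_tr_t(y)/\phi_t(r_t)$. We have $\phi_t(r_t)=1+O(\eta_t)$ and
$$|\tilde r_{t+1}(y)-1|\le C\kappa(y)\eta_t.\tag{5}$$
Replacing $B_tr_t$ by $\tilde r_{t+1}$ in the variance therefore costs $O(\eta_t^3)$. Now sum over $t$ and shift the index, using that $r_1=1$ and that $\pi_{T+1}$ is a point mass. This gives
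$$S-\sigma^2=\Big(1-\frac1M\Big)\sum_{t<T}Y_t+O(R),\tag{6}$$
where, with $d=r_{t+1}-\tilde r_{t+1}$,
$$Y_t=2\operatorname{Cov}_{\pi_{t+1}}(\tilde r_{t+1},d)+\operatorname{Var}_{\pi_{t+1}}(d)-\phi_{t-1}(b_t)/N.$$

Condition on $\mathcal F_{t-1}$. Then $d(y)$ is the self-normalized average of Lemma 1, with weights $w_t/\hat c_t$ and test function $k_{t,y}-\tilde r_{t+1}(y)$. This function is bounded by $\kappa(y)$. Let $d^0(y)$ be the corresponding unnormalized average, which has mean zero. Lemma 1(b) gives
$$\|d(y)\|_4+\|d^0(y)\|_4\le C\kappa(y)N^{-1/2},\qquad \|d(y)-d^0(y)\|_2\le C\kappa(y)/N.$$
So the covariance in $Y_t$ has conditional mean $O(\eta_t/N)$. Replacing $d$ by $d^0$ in the variance changes its conditional mean by $O(N^{-3/2})$. By conditional independence of the particles,
$$N\,\mathbb E\operatorname{Var}_{\pi_{t+1}}(d^0)=\mathbb E\Big[\frac{w_t(z,z')^2}{\hat c_t^2}\operatorname{Var}_{y\sim\pi_{t+1}}\big(k_{t,y}(z')-\tilde r_{t+1}(y)\big)\Big].$$
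By (5) and $\hat c_t/c_t=1+O(\eta_t)$, the right side is $\hat\phi_{t-1}(b_t)+O(\eta_t)=\phi_{t-1}(b_t)+O(\eta_t)$.

Since $N^{-1/2}\le\eta_t$, these bounds give
$$|Y_t|\le C,\qquad |\mathbb E[Y_t|\mathcal F_{t-1}]|\le C\eta_t^3,\qquad \mathbb E[Y_t^2|\mathcal F_{t-1}]\le C\eta_t^4.$$
Thus $\mathbb E[e^{2\lambda Y_t}|\mathcal F_{t-1}]\le\exp(C_\lambda\eta_t^3)$. Iterating, we obtain the unconditional bound $\mathbb E\exp(2\lambda\sum_tY_t-C_\lambda R)\le1$. The lemma follows from (6), Cauchy–Schwarz and Lemma 3. ∎

## Appendix B. One Backward Step

Let $\ell(x)=x-1-\log x$. Treating $x\ge1/2$ and $x<1/2$ separately gives
$$0\le\ell(x)\le C(x-1)^2(1+\log^-x),\qquad |\ell(x)-\tfrac12(x-1)^2|\le C|x-1|^3(1+\log^-x).\tag{7}$$
For a positive variable $X$ of mean one and $\theta\in[0,1]$, define
$$\Lambda_X(\theta)=\mathbb E\Big[(X-1)^2\int_0^1\frac{\tau\,d\tau}{1+\tau\theta(X-1)}\Big].$$
Direct integration shows that
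$$\theta^2\Lambda_X(\theta)=-\mathbb E\log(1+\theta(X-1)).\tag{8}$$
The expression inside the expectation defining $\Lambda_X$ is monotone in $\theta$. It equals $(X-1)^2/2$ at $\theta=0$ and $\ell(X)$ at $\theta=1$.

**Lemma 5.** *Condition as in Theorem 1, and write $X=X_t$. Let $\lesssim$ denote an inequality up to a factor $C\kappa(y)^c$. Then:*

*(a) $\mathbb Eh(\tilde z_t)\lesssim|h|_2$ for every $h\ge0$, with constants independent of $h$.*

*(b) $\|X-1\|_8\lesssim\eta_t$ and $\|\log^-X\|_2\lesssim1$.*

*(c) $1\lesssim\mathbb E[X/(1+X)]$.*

*(d) $|\Lambda_X(\theta)-v_t(y)/2|\lesssim\eta_t^3$ for every $\theta\in[0,1]$.*

*Proof.* Use the notation of (3). Under $q_t(\cdot|y)$, the weight $ur$ has mean $B_tr_t(y)\ge\phi_t(r_t)/\kappa(y)\ge1/(C\kappa(y))$. By (A3), (4) and Hölder's inequality, $\|ur\|_4\lesssim1$ and $\|h\|_2\lesssim|h|_2$. Lemma 1(a), applied to $ur$ divided by its mean, proves (a).

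For (b), put $e=r-1$ and write
$$X-1=\frac{(\bar u-1)+\overline{ue}-e(\tilde z_t)}{r(\tilde z_t)}.$$
MZ gives $\|\bar u-1\|_{16}\lesssim\epsilon/\sqrt M$. Hölder's inequality gives $\|\overline{ue}\|_{16}\lesssim|e|_{32}$. Part (a) gives $\|e(\tilde z_t)\|_{16}\lesssim|e|_{32}$ and $\|1/r(\tilde z_t)\|_{16}\lesssim1$. Together these prove the first bound. The second follows from (A3), part (a) and Jensen's inequality in the form
$$\log^-X\le\overline{|\log u|}+\overline{\log\kappa}+\log\kappa(\tilde z_t).$$

For (c), Cauchy–Schwarz gives $\mathbb E[X/(1+X)]\ge1/(1+\mathbb EX^2)$, and (b) applies.

For (d), monotonicity in $\theta$ and (7) bound the left side by $C\|X-1\|_6^3\,\|1+\log^-X\|_2$. ∎

## Appendix C. Comparison with Log-Normal Weights

Everything in this appendix is conditional on $\mathcal F$. Put $W_t=\prod_{j\ge t}X_j$ and $W_{T+1}=1$. The next lemma shows that tilting by a function of the accumulated weight has little effect on the average variance of the next step.

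**Lemma 6.** *Let $\Theta$ be positive and bounded, and suppose that $\Theta(wx)/\Theta(w)$ lies between $1$ and $x^2$ for all $w,x>0$. Define*
$$D_t=\mathbb E\Theta(W_t),\qquad \nu_t(h)=\mathbb E[\Theta(W_t)h(\tilde z_t)]/D_t.$$
*Then $\nu_t(\kappa^p)\le C_p$ for all $p$, and $|\nu_{t+1}(v_t)-\bar v_t|\le C\delta_t$. The numbers $\delta_t$ do not depend on $\Theta$ and satisfy*
$$\eta_t^3\le\delta_t\le C\eta_t^2,\qquad \sum_t\delta_t\le CR.$$

*Proof.* *Moments.* Let $h\ge0$. Given $\tilde z_{t+1}=y$, Lemma 5(a,b) gives $\mathbb E[(1+X_t^2)h(\tilde z_t)]\lesssim|h|_4$. Lemma 5(c) gives $1\lesssim\mathbb E\min(1,X_t)^2$. By these bounds and Jensen's inequality,
$$\nu_t(h)\le C|h|_4\frac{\nu_{t+1}(\kappa^c)}{\nu_{t+1}(\kappa^{-c})}\le C|h|_4\,\nu_{t+1}(\kappa^{4c})^{1/2}.$$
The constants do not depend on $h$, so we may take $h=\kappa^{4c}$. Backward induction from $\nu_{T+1}=\delta_\partial$ gives $\nu_t(\kappa^{4c})\le C$. Substituting this back yields $\nu_t(h)\le C|h|_4$ for all $h\ge0$ and $t\le T$.

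*Contraction.* We use the weighted norm argument of Hairer and Mattingly (2011). Fix $p\ge2$ such that $v_t\le C\eta_t^2\kappa^p$, which is possible by Lemma 5(b). Set $\|\alpha\|_*=\int(A_0+\kappa^p)\,d|\alpha|$, with $A_0$ chosen below.

For $y\ne y'$, let $x=\max(\kappa(y),\kappa(y'))$. Both $B_t(\cdot|y)$ and $B_t(\cdot|y')$ lie between $\phi_t/x$ and $x\phi_t$. Hence
$$\frac{\|B_t(\cdot|y)-B_t(\cdot|y')\|_*}{2A_0+\kappa(y)^p+\kappa(y')^p}\le\frac{2A_0(1-1/x)+Cx}{2A_0+x^2}.$$
If $2A_0>C^3$, the right side is below one for every $x\ge1$. It is continuous and tends to zero as $x\to\infty$, so its supremum $\rho_1$ is below one.

For a signed measure $\alpha$ of total mass zero, integrate this bound against a coupling of its positive and negative parts. This gives $\|\alpha B_t\|_*\le\rho_1\|\alpha\|_*$.

*Perturbation.* The hypothesis on $\Theta$ implies
$$|\Theta(wx)-x\Theta(w)|\le\Theta(w)|x-1|(1+x).$$
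Suppose $|h|\le A_0+\kappa^p$. Theorem 1, Lemma 5(a,b) and the moment bounds give
$$|D_t\nu_t(h)-D_{t+1}\nu_{t+1}(B_th)|\le C\eta_tD_{t+1}.$$
Taking $h=1$ shows that $|D_t/D_{t+1}-1|\le C\eta_t$. Since $|\nu_t(h)|\le C$, it follows that $\|\nu_t-\nu_{t+1}B_t\|_*\le C\eta_t$. By contraction,
$$\|\nu_t-\pi_t\|_*\le C\sum_{j=t}^T\rho_1^{j-t}\eta_j.$$
We may therefore take $\delta_t=\eta_t^2\sum_{j=t}^T\rho_1^{j-t}\eta_j$. The bound on $\sum_t\delta_t$ follows from $\eta_t^2\eta_j\le\eta_t^3+\eta_j^3$. ∎

**Lemma 7.** *There is a constant $C$ such that, with $S_\pm=(S\pm CR)_+$, every $a\ge0$ satisfies*
$$-\mathbb E\log(a+L_{S_-})\le-\mathbb E\log(a+W)\le-\mathbb E\log(a+L_{S_+}).$$

*Proof.* Realize $(L_s)$ as a geometric Brownian motion independent of the trajectory. Put
$$\theta(w)=\frac w{a+w},\qquad H_t(s)=-\mathbb E\log(a+W_tL_s),\qquad D_t(s)=\mathbb E\,\theta(W_tL_s)^2.$$
The logarithms are integrable by Lemma 5(b) and by Lemma 6 with $\Theta=1$.

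The generator $\frac12w^2\partial_w^2$ sends $-\log(a+w)$ to $\theta^2/2$, and sends $\theta^2$ to $\theta^2(1-\theta)(1-3\theta)$. Thus $H_t'=D_t/2$ and $|D_t'|\le D_t$. For $h\ge0$ this gives
$$\tfrac12D_{t+1}(s)(1-e^{-h})\le H_{t+1}(s+h)-H_{t+1}(s)\le\tfrac12D_{t+1}(s)(e^h-1).\tag{9}$$

Write $\theta=\theta(W_{t+1}L_s)$ and $y=\tilde z_{t+1}$. Let $\mathbb E^*$ denote expectation after tilting by $\theta^2/D_{t+1}(s)$. Let $\Lambda_y$ be the function $\Lambda_{X_t}$ computed given $y$. By (8),
$$H_t(s)-H_{t+1}(s)=D_{t+1}(s)\,\mathbb E^*\Lambda_y(\theta)\ge0,$$
$$H_{t+1}(s+h)-H_{t+1}(s)=D_{t+1}(s)\,\mathbb E^*\Lambda_{L_h}(\theta).\tag{10}$$
The function $\Theta(w)=\mathbb E\,\theta(wL_s)^2$ satisfies the hypothesis of Lemma 6, and under $\mathbb E^*$ the state $y$ has law $\nu_{t+1}$. Lemmas 5(d) and 6 therefore give
$$|2\,\mathbb E^*\Lambda_y(\theta)-\bar v_t|\le C_1\delta_t,\tag{11}$$
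with $C_1$ independent of $a$ and $s$. We claim that for all $s\ge0$,
$$H_{t+1}\big(s+(\bar v_t-C\delta_t)_+\big)\le H_t(s)\le H_{t+1}(s+\bar v_t+C\delta_t).\tag{12}$$
Iterating (12) from $H_1(0)$ to $H_{T+1}$ proves the lemma, because $H_{T+1}$ is increasing and $\sum_t\delta_t\le CR$.

*The lower bound in (12).* Let $x=(\bar v_t-C_1\delta_t)_+$ and $h=\log(1+x)$. By (9)–(11), $H_{t+1}(s+h)\le H_t(s)$. Moreover $h\ge(x-x^2)_+$ and $x^2\le C\eta_t^4\le C\delta_t$.

*The upper bound for small steps.* Let $x=\bar v_t+C_1\delta_t$, and suppose $x\le1/2$. Take $h=-\log(1-x)$. By (9)–(11), $H_t(s)\le H_{t+1}(s+h)$. Moreover $h\le x+x^2\le\bar v_t+C\delta_t$.

*The upper bound for large steps.* If $x>1/2$, then $\eta_t\ge1/C$, and so $\delta_t\ge1/C$. By (10), it suffices to find a constant $h$ with $\mathbb E^*\Lambda_y(\theta)\le\mathbb E^*\Lambda_{L_h}(\theta)$.

Put $\Lambda_\infty(\theta)=-\theta^{-2}\log(1-\theta)$, with value $+\infty$ at $0$ and $1$. For a deterministic $\theta\in(0,1)$, concavity of the logarithm gives
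$$\Lambda_\infty(\theta)-\Lambda_y(\theta)=\theta^{-2}\,\mathbb E\Big[\log\Big(1+\frac{\theta X_t}{1-\theta}\Big)\Big|\,y\Big]\ge\mathbb E[\log(1+X_t)|y]\ge\mathbb E\Big[\frac{X_t}{1+X_t}\Big|\,y\Big].$$
By Lemma 5(b–d), there is thus a function $U=C\kappa(y)^c$ such that
$$\Lambda_y\le\min(\Lambda_\infty,U)-1/U\quad\text{on }[0,1].$$
Lemma 6 gives $\mathbb E^*U^2\le C_2^2$ for a constant $C_2$.

The functions $\Lambda_{L_h}$ are continuous on $[0,1]$ by dominated convergence. They increase with $h$ because $L_h$ is a martingale. They converge pointwise to $\Lambda_\infty$. For $0<\theta<1$ this follows from (8), since $L_h\to0$ in probability and $\log(1-\theta+\theta L_h)$ is bounded in $L^2$. At the endpoints their values are $(e^h-1)/2$ and $h/2$.

Apply Dini's theorem to these functions truncated at $2C_2^3$. It provides $h$, depending only on $C_2$, such that
$$\Lambda_{L_h}\ge\min(\Lambda_\infty,2C_2^3)-\frac1{2C_2}\quad\text{on }[0,1].$$
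Consequently
$$\mathbb E^*[\Lambda_y(\theta)-\Lambda_{L_h}(\theta)]\le\mathbb E^*(U-2C_2^3)_++\frac1{2C_2}-\mathbb E^*\frac1U\le\frac{C_2^2}{2C_2^3}+\frac1{2C_2}-\frac1{C_2}=0.\qquad∎$$

## Appendix D. Proof of Theorem 2 and Corollary 1

**Lemma 8.** *(a) We have $G_K'(0)=1/(2K)$, $0<G_K'\le1/2$, and $-3G_K'\le G_K''\le G_K'$.*

*(b) As $K\to\infty$, $2KG_K(s)/(e^s-1)\to1$ uniformly on bounded subsets of $(0,\infty)$.*

*(c) If $s\ge2\log K>0$, then $G_K(s)\ge(\sqrt{s/2}-\sqrt{\log K})^2$.*

*(d) If $s\to\infty$ and $(\log K-s/2)/\sqrt s\to x\in\mathbb R$, then $G_K(s)\to-\log\Phi(x)$.*

*Proof.* (a) Let $\theta_k=L_s^k/\sum_jL_s^j$ and $Q=\sum_k\theta_k^2$. Applying the generator $\frac12\sum_kw_k^2\partial_k^2$ twice gives
$$2G_K'=\mathbb EQ,\qquad 2G_K''=\mathbb E\Big[Q-4\sum_k\theta_k^3+3Q^2\Big].$$
The claims follow from $Q^2\le\sum_k\theta_k^3\le Q\le1$.

(b) By (a), $2KG_K'(s)=\mathbb E[\overline{L^2}/\bar L^2]\le e^s$. The law of large numbers and Fatou's lemma give pointwise convergence to $e^s$. By (a), these functions are uniformly Lipschitz on bounded intervals, so the convergence is uniform there. Integrate from zero.

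(c) For $0<\beta\le1$, subadditivity of $x^\beta$ and Jensen's inequality give
$$\mathbb E\log\sum_kL_s^k\le\beta^{-1}\log(K\,\mathbb EL_s^\beta)=\beta^{-1}\log K+(\beta-1)s/2.$$
Take $\beta=\sqrt{2\log K/s}$.

(d) After tilting by $L_s$, the variable $\log L_s$ has law $\mathcal N(s/2,s)$, whose density is at most $s^{-1/2}$. Hence
$$\mathbb E[L_s;L_s\le K]\to\Phi(x),\qquad K\,\mathbb P(L_s>K)\le s^{-1/2},\qquad K^{-1}\mathbb E[L_s^2;L_s\le K]\le s^{-1/2}.$$
Truncation at $K$ and Chebyshev's inequality show that $\bar L\to\Phi(x)$ in probability.

It remains to check uniform integrability of $\log\bar L$. The positive part is controlled by $\mathbb E\bar L=1$. For independent $Y_k\ge0$, the inequality $e^{-y}\le1-y+y^2/2$ gives
$$\mathbb P\Big(\sum_k(Y_k-\mathbb EY_k)\le-u\Big)\le\exp\Big(-\frac{u^2}{2\sum_k\mathbb EY_k^2}\Big).$$
Applied to the truncated summands, this yields $\mathbb P(\bar L<\Phi(x)/2)\le e^{-c_x\sqrt s}$ for large $s$. By convexity, $\|\log^-\bar L\|_2\le s/2+\sqrt s$. Cauchy–Schwarz now shows that this event contributes $o(1)$ to $\mathbb E\log\bar L$. ∎

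**Proof of Theorem 2.** Condition on $\mathcal F$ and replace the $K$ trajectory weights by log-normal weights, one at a time. At each replacement, apply Lemma 7 with $a$ equal to the sum of the other weights. Averaging over $\mathcal F$ gives
$$\mathbb EG_K(S_-)\le\Delta\le\mathbb EG_K(S_+).$$
By Lemma 8(a), $x\mapsto G_K(\log x)$ is concave on $[1,\infty)$, and $x\mapsto G_K(-\frac13\log x)$ is convex on $(0,1]$. Jensen's inequality gives
$$G_K\big(-\tfrac13\log\mathbb Ee^{-3S_-}\big)\le\Delta\le G_K\big(\log\mathbb Ee^{S_+}\big).$$
By Lemma 4 and $S_-\ge0$, the argument on the left is at least $s_-$ and the argument on the right is at most $s_+$. This proves the bounds on $\Delta$.

For the variance, Lemma 7 and (8), with $\theta=1/(1+a)$, give $\Lambda_{L_{S_-}}(\theta)\le\Lambda_W(\theta)\le\Lambda_{L_{S_+}}(\theta)$ conditionally on $\mathcal F$. Let $\theta\downarrow0$, using monotone convergence where the weight exceeds one and dominated convergence elsewhere. We obtain
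$$e^{S_-}-1\le\operatorname{Var}(W|\mathcal F)\le e^{S_+}-1.$$
Since $\mathbb E[W|\mathcal F]=1$, we have $K\operatorname{Var}(\hat Z/Z)=\mathbb E\operatorname{Var}(W|\mathcal F)$. Finally, $\mathbb Ee^{S_+}\le e^{s_+}$ and $\mathbb Ee^{S_-}\ge(\mathbb Ee^{-3S_-})^{-1/3}\ge e^{s_-}$. ∎

**Proof of Corollary 1.** Here $\sigma^2=V_T/K-F_T/K^2$ and $\eta\le2K^{-1/2}$. Since $V_T\ge c_0T$,
$$s_\pm=(1+O(K^{-1/2}))\,V_T/K.$$
Part (a) follows from Lemma 8(b). Part (c) follows from Lemma 8(c) and $G_K(s)\le s/2$.

For finite $x$, we have $s_\pm=2\log K-(x+o(1))\sqrt{8\log K}$, so Lemma 8(d) gives part (b). If $x=+\infty$, then for every real $x'$ we eventually have $s_+\le2\log K-x'\sqrt{8\log K}$. If $x=-\infty$, then $s_-$ eventually satisfies the reverse inequality. Monotonicity of $G_K$ and Lemma 8(d) settle both cases. ∎

## Appendix E. Proof of Theorem 3

Condition on $\mathcal F$. Let $X^k$ be the variable (3) for the $k$th backward step at time $t$. Then
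$$\gamma_t^k=c_tX^k\,r_t(\tilde z_t^k)/r_{t+1}(y^k).$$
Put $n_t=\lambda_t(1/r_t)$, so that $n_1=n_{T+1}=1$, and define
$$\Upsilon_t^k=\frac{X^k}{r_{t+1}(y^k)\,n_{t+1}}.$$
Given the preceding steps, these $K$ variables are i.i.d., and they have mean one by Theorem 1. Their average is $\bar\Upsilon_t=\bar\gamma_tn_t/(c_tn_{t+1})$. Hence $\hat Z_{\rm R}/Z=\prod_t\bar\Upsilon_t$, which proves unbiasedness. It also gives
$$\log Z-\mathbb E\log\hat Z_{\rm R}=\sum_t\mathbb E\,\ell(\bar\Upsilon_t).\tag{13}$$

We next bound the moments of $\lambda_t$. Given $y^k=y$, the weight $\gamma_t^k/c_t=\overline{ur}/r_{t+1}(y)$ has mean at least $\kappa(y)^{-2}/C$ and fourth moment at most $C\kappa(y)^c$. Lemma 1(a), Lemma 5(a) and Jensen's inequality give, for $h\ge0$,
$$\mathbb E[\lambda_t(h)|\lambda_{t+1}]\le C|h|_4\,\lambda_{t+1}(\kappa^c).$$
For $h=\kappa^{2c}$ this implies $\mathbb E\lambda_t(h)\le C(\mathbb E\lambda_{t+1}(h))^{1/2}$. These means are therefore bounded uniformly in $t$. Substituting back,
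$$\mathbb E\lambda_t(h)\le C|h|_4\qquad(h\ge0,\ t\le T).\tag{14}$$

Drop the index $k$, set $\eta_{T+1}=0$, and write
$$\Upsilon_t-1=\frac1{n_{t+1}}\Big[\frac{X-1}{r_{t+1}(y)}+\Big(\frac1{r_{t+1}(y)}-1\Big)-(n_{t+1}-1)\Big].$$
By (14), all moments of $\kappa(y)$ and of $1/n_{t+1}\le\lambda_{t+1}(\kappa)$ are bounded. Lemma 5(b) and Hölder's inequality bound the $L^6$ norm of the first term in brackets by $C\eta_t$.

The other two terms vanish if $t=T$. Otherwise, (14) and Jensen's inequality bound their $L^6$ norms by $C|\kappa(r_{t+1}-1)|_{24}\le C\eta_{t+1}$. Thus $\|\Upsilon_t-1\|_4\le C(\eta_t+\eta_{t+1})$. Applying MZ conditionally on the preceding steps gives
$$\|\bar\Upsilon_t-1\|_4\le C(\eta_t+\eta_{t+1})/\sqrt K.$$

Also $\log^-\Upsilon_t\le\log^-X+\log\kappa(y)+\log\lambda_{t+1}(\kappa)$. Convexity of $\log^-$, Lemma 5(b) and (14) give $\|\log^-\bar\Upsilon_t\|_2\le C$. By (7) and Cauchy–Schwarz,
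$$\mathbb E\,\ell(\bar\Upsilon_t)\le C(\eta_t^2+\eta_{t+1}^2)/K.$$
Insert this in (13), average over $\mathcal F$, and use $\mathbb E\eta_t^2\le C\eta^2$ from Lemma 3. ∎

## Appendix F. Proof of Proposition 1

(a) In this proof, constants depend on the Gaussian parameters and on the stated bounds. Expanding the quadratic forms gives, uniformly in $t$ and the conditioning states,
$$f(z'|z)=\mathcal N(z';0,\Sigma)\,e^{O(1+|z'|)},\qquad f(z'|z)g_t(z')=\mathcal N(z';0,\Sigma_*)\,e^{O(1+|z'|)}.$$
Thus $\int f(z'|z)g_t(z')dz'$ is bounded above and below, and
$$B_t(z|y)=\mathcal N(z;0,\Sigma_*)\,e^{O(1+|z|+|y|)}.$$
Each proposal has density $\mathcal N(z;0,\Sigma')e^{O(1+|z|)}$.

Since $32\Sigma_*^{-1}-31\Sigma'^{-1}\succ0$, the 32nd moment of $w_t$ is bounded, and that of $u_{t,y}$ is at most $e^{C(1+|y|)}$. Also $|\log u_{t,y}(z)|\le C(1+|z|^2+|y|)$. Assumptions (A1)–(A3) follow with $\kappa(z)=e^{C(1+|z|)}$ and $\mu$ a sufficiently wide Gaussian.

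For the lower bound on $F_T$, Jensen's inequality gives $\phi_{t-1}(b_t)\ge[\phi_t(\sqrt{J_t})]^2$. Let $\mathbb B$ be the unit ball, and let $t<T$. By Lemma 2, $\pi_{t+1}/p_{t+1}\ge1/C$ on $\mathbb B$. Therefore
$$\sqrt{J_t(z)}\ge C^{-1}\inf_{\alpha\in\mathbb R}\|f(\cdot|z)-\alpha p_{t+1}\|_{L^1(\mathbb B)}.$$

Choose two closed balls of positive radius whose images under $\psi$ are disjoint. For $z$ in the first and $z'$ in the second, $f(\cdot|z)$ and $f(\cdot|z')$ are linearly independent in $L^1(\mathbb B)$. Limits of linearly dependent pairs are linearly dependent. By compactness, the sum of the distances of these two functions from any line through the origin is therefore bounded below.

Hence $\sqrt{J_t(z)}+\sqrt{J_t(z')}\ge1/C$, uniformly in $t,z,z'$. The densities $\phi_t$ are uniformly bounded below on both balls. Integrating gives $\phi_t(\sqrt{J_t})\ge1/C$.

(b) Let $z_1\sim\mathcal N(0,12)$, $z_2|z_1\sim\mathcal N(z_1,1)$ and $x_t|z_t\sim\mathcal N(z_t,4)$. Then $p_2$ has variance 4, while $\hat p_2$ is a finite mixture of Gaussians of variance 1. For every realization of the filter,
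$$\frac{\phi_2(z)}{r_2(z)}=\frac{p_2(z)^2g_2(z)}{c_2\,\hat p_2(z)}\ge\exp\big(z^2/8-O(1+|z|)\big).$$
Thus $B_2(1/r_2)=\infty$. For $M\ge2$, (2) gives $\operatorname{Var}(X_2|\mathcal F)=\infty$. Since $\mathbb E[W|\mathcal F,X_2]=X_2$, the conditional variance of $W$ is infinite, and so is the variance of $\hat Z$. ∎
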